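# PAIRWISE DISTANCES DETERMINE THE MINIMAX REGRET OF AGGREGATION UNDER ARBITRARY COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how hard it is to aggregate a given dictionary $\mathcal F$ under a given covariate shift. There are $n$ labeled observations with input law $P$, squared loss is measured under $Q$, and the responses satisfy $\mathbb E[Y^2\mid X]\le B^2$. We introduce a functional $\Psi_n$, the supremum of a ratio of two quadratic forms built from source and target distances between pairs of functions. For known $P$ and $Q$, the minimax expected regret over all estimators lies between $\Psi_n(B/\sqrt2)$ and $\Psi_n(CB\log^2n)+CB^2/n^2$, where $C$ is universal. The dictionary can be any set of functions bounded by $B$. No overlap, moment, or absolute-continuity condition is placed on the shift.

The proof rests on a two-sided inequality for Gaussian estimation. For every finitely supported prior, the squared-distance cost of its entropic self-coupling lies between the Bayes risks at signal-to-noise ratios $11t$ and $t$, with no factor in front of either risk. The logarithms disappear for comparable source and target norms, and for well-specified linear-code dictionaries under every shift. We also show that overlap between the original predictors cannot determine the regret: a shift with overlap coefficient at most two can raise it from $O(1/n)$ to $\Omega(n^{-5/6})$.

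## 1 INTRODUCTION

A library of predictors is given, labels come from one population, and predictions will be scored on another. How close can any procedure come to the best member of this library under this shift? For $M$ predictors and a known density ratio $w$, Anonymous (2027) obtains excess risk of order $B^2\max\{1,\Gamma_{\mathcal F}\}\log(M/\delta)/n$ with probability $1-\delta$, where

$$\Gamma_{\mathcal F}=\max_{f,f'\in\mathcal F:\ \|f-f'\|_Q>0}\frac{\mathbb E_P[w^2(f-f')^2]}{\mathbb E_Q[(f-f')^2]}. \tag{1}$$

That rate is optimal for the worst dictionary. For a particular dictionary it can be far too large, and it says nothing when $M$ or $\Gamma_{\mathcal F}$ is infinite. Section 6 shows that even knowing every numerator and denominator in (1) to within a factor of two leaves the exponent of $n$ undetermined. **The regret is a pairwise quantity, but the relevant pairs are pairs of possible regression functions.**

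Write $\|\cdot\|_P$ and $\|\cdot\|_Q$ for the two $L_2$ norms, and let $a(\mu)=\inf_{f\in\mathcal F}\|f-\mu\|_Q^2$. For a set $\Theta$ of bounded functions and $t>0$, define

$$\Psi(\Theta,t)=\sup\ \frac{\sum_{i,j}\alpha_i\alpha_j\,e^{-t\|\mu_i-\mu_j\|_P^2/2}\,\big\{\tfrac12\|\mu_i-\mu_j\|_Q^2-a(\mu_i)\big\}}{\sum_{i,j}\alpha_i\alpha_j\,e^{-t\|\mu_i-\mu_j\|_P^2/2}}. \tag{2}$$

The supremum runs over finite lists $\mu_i\in\Theta$, with repetitions allowed, and weights $\alpha_i>0$. The exponential discounts pairs that source labels can tell apart. The expression in braces is the target cost of confusing a pair, less the error that the dictionary itself incurs.

Let $\Theta_b$ be the set of measurable functions bounded by $b$, and put $\Psi_n(b)=\Psi(\Theta_b,n/b^2)$. Our main result is that the minimax regret $\mathcal R_n(B)$ satisfies

$$\Psi_n(B/\sqrt2)\ \le\ \mathcal R_n(B)\ \le\ \Psi_n(CB\log^2n)+CB^2/n^2$$

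for every $P$, $Q$, and $\mathcal F\subseteq\Theta_B$. Any weighted list therefore proves a lower bound. Conversely, if no list has a large value, an estimator with small regret exists. The usual dual description through least favorable priors requires integrating a posterior over the sample space, whereas (2) uses only distances.

There are two obstacles. First, regret is a difference of two risks, and both may be much larger than the regret. Losing a constant factor in either risk can destroy the bound. We avoid this loss by coupling two copies of the prior so that a noisy observation of their sum makes them conditionally independent. Second, information is acquired in the source norm while error is charged in the target norm. We handle this by moving all of the prior's variation to one dyadic level of $w$ at a time. Convexity preserves the average regret under this operation, and the two norms are comparable on each level.

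## 2 RELATED WORK

The question comes from Anonymous (2027), who extends Q-aggregation (Lecué & Rigollet, 2014) to covariate shift under a conditional second-moment bound. We keep that response model, imposing the bound on the whole input space. We also allow knowledge of $P$ and $Q$, as the lower bounds of that paper do. Like the classical aggregation rates of Tsybakov (2003), those lower bounds choose a hard dictionary. Here the dictionary and both input laws are fixed in advance.

Without shift, Rakhlin et al. (2017) bound the minimax regret through entropy and show that it can be of larger order than the well-specified minimax risk. Liang et al. (2015) give bounds through offset Rademacher complexity. Juditsky & Nemirovski (2021) build aggregates from pairwise tests in convex observation models. Under shift, minimax results are known for smoothness classes (Kpotufe & Martinet, 2021; Zamolodtchikov, 2026), kernel classes (Ma et al., 2023), and linear models (Liu et al., 2025). These results restrict the class and assume that it contains the regression function. We know of no earlier two-sided result for an arbitrary misspecified class under an arbitrary shift.

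Exponential moments of the inner product of two draws from a prior underlie the second-moment method for detection (Ingster & Suslina, 2003). A recent preprint compares testing affinity with the optimized second moment for a simple Gaussian null (arXiv:2612.47594). The first step of our Appendix B is a comparison of a similar kind. Functional (2) has no distinguished null and measures loss in a second, unrelated norm.

The coupling we use is the matrix scaling of Sinkhorn (1964), also known as entropic self-transport. Liu (2025; 2026) uses information-constrained self-couplings, integrated over scales, to characterize Gaussian suprema and entropic transport costs up to constants. Zou et al. (2026) prove a Gaussian extremal property for such couplings. The preprint arXiv:2612.49174 relates integrated Bayes risk to entropic transport with a Gaussian marginal. Our Theorem 2 works at a single scale and loses no factor in the risk, which is what regret requires.

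Several proof devices are borrowed. The passage to sums and differences follows Regev & Stephens-Davidowitz (2017), who use it for Gaussians on lattices. We also use the function space of Bargmann (1961), the identity of Guo et al. (2005), and a change of variables familiar from transport proofs of Gaussian inequalities (Cordero-Erausquin, 2002). Appendix A uses the classical correspondence between Poisson and Gaussian chaos (see Last & Penrose, 2011).

## 3 SETUP AND GAUSSIAN COMPARISON

Let $P$ and $Q$ be probability laws on a countably generated measurable space $\mathcal X$. Fix $B>0$ and a nonempty dictionary $\mathcal F\subseteq\Theta_B$. We observe $n$ iid pairs with $X\sim P$ and

$$\mathbb E[Y\mid X]=\mu(X),\qquad \mathbb E[Y^2\mid X]\le B^2. \tag{3}$$

The function $\mu\in\Theta_B$ is also the target regression function. The excess target risk of a predictor $g$ over the dictionary is then $\|g-\mu\|_Q^2-a(\mu)$. For nonempty $\Theta\subseteq\Theta_B$, define

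$$\mathcal R_n(\Theta,B)=\inf_{\widehat g}\ \sup\ \big\{\mathbb E\|\widehat g-\mu\|_Q^2-a(\mu)\big\},\qquad \mathcal R_n(B)=\mathcal R_n(\Theta_B,B).$$

The supremum is over $\mu\in\Theta$ and all response laws satisfying (3). The infimum is over all measurable estimators, which may depend on $P,Q,\mathcal F,\Theta$, and $B$. The letter $C$ denotes universal constants.

It is convenient to pass to Gaussian observations. Let $\mu$ have a finitely supported prior $\pi$. Identify the span of its atoms in $L_2(P)$ isometrically with $\mathbb R^d$, and let $U$ be the image of $\mu$. The *Gaussian observation* at time $s$ is $Z_s=sU+W_s$, where $W$ is an independent standard Brownian motion. Put

$$e_s(\pi)=\mathbb E\big\|\mu-\mathbb E[\mu\mid Z_s]\big\|_Q^2,\qquad \rho_s(\pi)=e_s(\pi)-\mathbb Ea(\mu),\qquad \mathcal G_s(\Theta)=\sup_\pi\rho_s(\pi),$$

with the supremum over finitely supported priors on $\Theta$. Appendix A proves, without any smoothness assumption, that

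$$\mathcal R_n(\Theta,B)\le\mathcal G_{n/(2B^2)}(\Theta)+B^2e^{-n/6}\qquad\text{if }\Theta\subseteq\Theta_B, \tag{4}$$

$$\mathcal R_n(\Theta,B)\ge\mathcal G_{2n/B^2}(\Theta)\qquad\text{if }\Theta\subseteq\Theta_{B/\sqrt2}. \tag{5}$$

We use two standard facts. The value $Z_s$ is sufficient for the path up to time $s$, so $\rho_s$ is nonincreasing in $s$. Also, for a linear contraction $A$, the Gaussian observation of $AU$ can be simulated from $Z_s$: add to $AZ_s$ independent Gaussian noise with covariance $s(\mathrm{Id}-AA^\top)$.

## 4 THE PAIRWISE CHARACTERIZATION

### 4.1 Main result

**Theorem 1 (Minimax regret for every dictionary and every shift).** *There is a universal constant $C$ such that, for all $P$ and $Q$, every nonempty $\mathcal F\subseteq\Theta_B$, and every $n\ge2$,*

$$\Psi_n(B/\sqrt2)\ \le\ \mathcal R_n(B)\ \le\ \Psi_n(CB\log^2n)+\frac{CB^2}{n^2}. \tag{6}$$

Apart from the additive term, the two sides differ only in the response scale. Applying the lower bound at the larger scale gives $\Psi_n(CB\log^2n)\le\mathcal R_n(\sqrt2\,CB\log^2n)$. Thus every valid upper bound on the minimax regret also bounds the right side of (6), after this change of scale. The logarithm involves only $n$, and does not depend on the dictionary size, the dimension, or the density ratio. For star-shaped classes, Section 5 turns the change of scale into a multiplicative factor.

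### 4.2 Balanced couplings and the lower bound

Let $\pi$ be a positive probability vector on a finite index set, and let $u_i\in\mathbb R^d$ be points, not necessarily distinct. A law $\nu$ of a pair $(I,J)$ is *balanced at level $t$* if both marginals equal $\pi$ and

$$\nu_{ij}=\alpha_i\alpha_jK_{ij},\qquad K_{ij}=e^{-t\|u_i-u_j\|^2/2},\qquad\alpha_i>0. \tag{7}$$

Such a law exists. The function $\frac12\alpha^\top K\alpha-\sum_i\pi_i\log\alpha_i$ attains its minimum on the positive orthant, and its first-order conditions are the marginal constraints. Conversely, normalizing the weights in (2) gives a coupling that is balanced for its own marginal. The matrix $(\nu_{ij})$ is positive semidefinite because the Gaussian kernel is.

**Theorem 2 (Bayes risk from a self-coupling).** *Let $(I,J)$ be balanced at level $t$. Put $U=u_I$ and $Z_s=sU+W_s$.*

*(a) For arbitrary vectors $\theta_i$ in a Hilbert space,*

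$$\tfrac12\mathbb E\|\theta_I-\theta_J\|^2\le\mathbb E\big\|\theta_I-\mathbb E[\theta_I\mid Z_t]\big\|^2.$$

*(b) For the signal itself,*

$$\mathbb E\big\|U-\mathbb E[U\mid Z_{11t}]\big\|^2\le\tfrac12\mathbb E\|u_I-u_J\|^2.$$

Subtracting both sides from $\mathbb E\|U\|^2$ shows that part (b) is equivalent to

$$\mathbb E\langle u_I,u_J\rangle\le\mathbb E\big\|\mathbb E[U\mid Z_{11t}]\big\|^2. \tag{8}$$

Appendix B proves (8).

*Proof of (a).* Rescale the points so that $t=1$. Let $\xi$ be an independent standard Gaussian vector with density $\gamma$, and set $T=u_I+u_J+\xi$. By the parallelogram law, the joint density of $(I,J,T)$ at $(i,j,y)$ is

$$\alpha_i\alpha_je^{-\|u_i-u_j\|^2/2}\gamma(y-u_i-u_j)=\gamma(y)\beta_i(y)\beta_j(y),\qquad\beta_i(y)=\alpha_ie^{\langle y,u_i\rangle-\|u_i\|^2}.$$

Hence $I$ and $J$ are iid given $T$. It follows that

$$\tfrac12\mathbb E\|\theta_I-\theta_J\|^2=\mathbb E\big\|\theta_I-\mathbb E[\theta_I\mid T]\big\|^2=\mathbb E\big\|\theta_I-\mathbb E[\theta_I\mid T,J]\big\|^2. \tag{9}$$

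The Gaussian observation $u_I+\xi=T-u_J$ is a function of $(T,J)$, so its Bayes risk is at least (9). □

Apply part (a) with $u_i$ the image of $\mu_i$ in $L_2(P)$ and $\theta_i$ its image in $L_2(Q)$. Subtracting $\mathbb Ea(\mu_I)$ from both sides gives

$$\Psi(\Theta,t)\le\mathcal G_t(\Theta) \tag{10}$$

for every model $\Theta$ and every shift. Together with (5), this proves the lower bound in Theorem 1.

### 4.3 Regret calculation, one scale at a time

Choose densities of $P$ and $Q$ with respect to $P+Q$ that sum to one everywhere. Let $w\in[0,\infty]$ be the ratio of the target density to the source density. Put $k=\lceil3\log_2n\rceil$ and partition $\mathcal X$ into the $L=2k+2$ sets

$$\mathcal X_-=\{w\le2^{-k}\},\qquad\mathcal X_\ell=\{2^\ell<w\le2^{\ell+1}\}\quad(-k\le\ell<k),\qquad\mathcal X_+=\{w>2^k\}. \tag{11}$$

Then $Q(\mathcal X_-)\le n^{-3}$ and $P(\mathcal X_+)\le n^{-3}$. Let $N=\lceil4L\log n\rceil$, and take $\Lambda=C\log^2n$ with $C$ large enough that $\Lambda^2\ge22NL^2$. Write

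$$t=\frac n{\Lambda^2B^2},\qquad h=11L^2t,\qquad\Psi=\Psi_n(\Lambda B).$$

These choices give $Nh\le n/(2B^2)$. We show that each observation period of length $h$ removes a fixed fraction of the Bayes regret above $\Psi$, up to a negligible term.

**Moving the prior to one level.** Fix a prior $\pi$ with finitely many atoms $\mu_i\in\Theta_B$. Let $\bar\mu$ be its mean, $v_i=\mu_i-\bar\mu$, and $v=v_I$ for $I\sim\pi$. Pointwise, $\mathbb Ev(x)=0$ and $\mathbb Ev(x)^2\le B^2$. The function

$$H(z)=\|z\|_Q^2-a(\bar\mu+z)=\sup_{f\in\mathcal F}\big\{2\langle z,f-\bar\mu\rangle_Q-\|f-\bar\mu\|_Q^2\big\}$$

is convex, and $\rho_0(\pi)=\mathbb EH(v)$.

For each of the $L$ levels, put $v_i^\ell=v_i\mathbf 1_{\mathcal X_\ell}$ and $\mu_i^\ell=\bar\mu+Lv_i^\ell$. These functions are bounded by $(2L+1)B\le\Lambda B$. Let $\mathbb E_\ell$ denote expectation under a coupling with marginals $\pi$ that is balanced at level $t$ for the points $\mu_i^\ell\in L_2(P)$. This coupling is admissible in (2). Since $v^\ell$ is centered,

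$$\Psi\ge\tfrac12\mathbb E_\ell\|\mu_I^\ell-\mu_J^\ell\|_Q^2-\mathbb Ea(\mu_I^\ell)=\mathbb EH(Lv^\ell)-L^2\,\mathbb E_\ell\langle v_I^\ell,v_J^\ell\rangle_Q.$$

The average of $Lv^\ell$ over the levels is $v$. Averaging the last display and using convexity of $H$ gives

$$\rho_0(\pi)\le\Psi+L\sum_\ell\mathbb E_\ell\langle v_I^\ell,v_J^\ell\rangle_Q, \tag{12}$$

where the sum includes the two extreme levels.

**The dyadic levels.** Positive semidefiniteness of the coupling gives $\mathbb E_\ell[v_I(x)v_J(x)]\ge0$ at every $x$. We may therefore bound the density ratio inside the inner product:

$$\mathbb E_\ell\langle v_I^\ell,v_J^\ell\rangle_Q\le2^{\ell+1}\,\mathbb E_\ell\langle v_I^\ell,v_J^\ell\rangle_P.$$

The coupling is balanced at level $L^2t$ for the points $v_i^\ell$, so (8) applies with the Gaussian observation of $v^\ell$ at time $h$. Multiplication by an indicator is a contraction in $L_2(P)$. That observation can thus be simulated from the Gaussian observation $Z_h$ of $\mu$. By (8) and conditional Jensen,

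$$\mathbb E_\ell\langle v_I^\ell,v_J^\ell\rangle_Q\le2^{\ell+1}\,\mathbb E\big\|\mathbb E[v^\ell\mid Z_h]\big\|_P^2\le2\,\mathbb E\big\|\mathbb E[v^\ell\mid Z_h]\big\|_Q^2.$$

The supports are disjoint, so the dyadic levels contribute in total at most

$$2\,\mathbb E\big\|\mathbb E[v\mid Z_h]\big\|_Q^2=2\{\rho_0(\pi)-\rho_h(\pi)\}. \tag{13}$$

**The extreme levels.** By Cauchy–Schwarz, the term for $\mathcal X_-$ is at most $B^2Q(\mathcal X_-)\le B^2n^{-3}$.

For $\mathcal X_+$, every kernel entry in (7) lies in $[e^{-\epsilon},1]$, where $\epsilon=2tL^2B^2n^{-3}$. With $A=\sum_i\alpha_i$, the marginal constraints give $\pi_i\le\alpha_iA$ and $A^2\le e^\epsilon$. Hence $\nu_{ij}\ge e^{-2\epsilon}\pi_i\pi_j$. The product part contributes zero because $v$ is centered. The remainder is a nonnegative measure with both marginals $(1-e^{-2\epsilon})\pi$, so it contributes at most $2\epsilon B^2$.

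**Iteration.** Put $\eta=LB^2(n^{-3}+2\epsilon)$. Since $\epsilon=2L^2/(\Lambda^2n^2)$ and $\Lambda^2\ge22L^3$, we have $\eta\le CB^2/n^2$. Substituting the three bounds into (12) and rearranging yields

$$\rho_h(\pi)-\Psi-\eta\le\Big(1-\frac1{2L}\Big)\{\rho_0(\pi)-\Psi-\eta\}. \tag{14}$$

This holds for every finitely supported prior on $\Theta_B$. Apply it to the posterior given $Z_{jh}$ and take expectations. The next increment of $Z$ is a fresh Gaussian observation, so (14) holds with $(\rho_0,\rho_h)$ replaced by $(\rho_{jh},\rho_{(j+1)h})$.

We have $\rho_0\le B^2$. Also $\Psi\ge0$, as a list consisting of one dictionary element shows. After $N$ steps,

$$\rho_{n/(2B^2)}(\pi)\le\rho_{Nh}(\pi)\le\Psi+\eta+B^2e^{-N/(2L)}\le\Psi+\eta+B^2/n^2.$$

Taking the supremum over $\pi$ and applying (4) completes the proof of Theorem 1. □

The proof uses only lists whose members agree outside a single set in (11). Up to the slack in (6), the regret is therefore already present in a problem where $\mu$ is known except on one level of the density ratio.

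## 5 WHAT THE PAIR FUNCTIONAL RESOLVES

We describe three settings in which the slack takes a simpler form. The first two use a monotonicity property. For $x,x'\in\mathbb R^d$,

$$e^{-\|x-x'\|^2/2}=c_d\int e^{-\|x-z\|^2}e^{-\|x'-z\|^2}\,dz. \tag{15}$$

Suppose a positive semidefinite quadratic form is added to $t\|\cdot\|_P^2$ in the kernel of (2). By (15), the new numerator and denominator are mixtures of the old ones over reweightings of $\alpha$, with the same mixing measure. The supremum therefore cannot increase. In particular, $\Psi(\Theta,t)$ is nonincreasing in $t$.

**Star-shaped classes.** For these classes, which include convex ones, a single value of the functional gives the regret under every shift.

**Corollary 3.** *Suppose $\mathcal F$ is star-shaped about some $f_0\in\mathcal F$ with $|f_0|\le B/2$. Then, for all $P,Q$ and $n\ge2$,*

$$\Psi_n(B/\sqrt2)\le\mathcal R_n(B)\le C(\log n)^4\,\Psi_n(B/\sqrt2)+CB^2/n^2.$$

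*Proof.* The map $\mu\mapsto f_0+(\mu-f_0)/(8\Lambda)$ sends $\Theta_{\Lambda B}$ into $\Theta_{B/\sqrt2}$ and sends $\mathcal F$ into itself. It divides squared distances by $64\Lambda^2$ and divides $a(\mu)$ by at least that much. Hence

$$\Psi_n(\Lambda B)\le64\Lambda^2\,\Psi(\Theta_{B/\sqrt2},64n/B^2)\le64\Lambda^2\,\Psi_n(B/\sqrt2).$$

Now apply Theorem 1. □

**Comparable norms.** When the two norms are comparable, no splitting into levels is needed. The regression function may then be restricted to any model, including the well-specified one.

**Corollary 4.** *Let $\Theta\subseteq\Theta_{B/\sqrt2}$. Suppose that, for some $G>0$ and $\kappa\ge1$, we have $(G/\kappa)\|v\|_P^2\le\|v\|_Q^2\le G\|v\|_P^2$ on the span of $\Theta-\Theta$. Then*

$$\Psi\Big(\Theta,\frac{2n}{B^2}\Big)\le\mathcal R_n(\Theta,B)\le\Psi\Big(\Theta,\frac n{22\kappa B^2}\Big)+B^2e^{-n/6}.$$

*Proof.* The lower bound follows from (5) and (10). Put $s=n/(2B^2)$. From $Z_s$ one can simulate the Gaussian observation of $\mu$ in $L_2(Q)$ at time $s/G$. By Theorem 2(b), $\rho_s(\pi)$ is at most a ratio of the form (2), with $t\|\cdot\|_P^2$ replaced by $s\|\cdot\|_Q^2/(11G)$. This quadratic form dominates $s\|\cdot\|_P^2/(11\kappa)$. Monotonicity and (4) finish the proof. □

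**Linear-code dictionaries.** The lower bounds of Anonymous (2027) use a hypercube of signs with a constant density ratio on the informative inputs. The pair formula gives a closed form for every subgroup of the hypercube and every shift.

**Proposition 5.** *Let $\mathcal X=\{1,\dots,d\}$, let $V$ be a subgroup of $\{-1,1\}^d$, and let $|f_0|\le B/\sqrt2$. Take $\mathcal F=\{vf_0:v\in V\}$, with coordinatewise products, and define*

$$\mathcal E(t)=\frac{\sum_{v\in V}e^{-t\|vf_0-f_0\|_P^2/2}\,\frac12\|vf_0-f_0\|_Q^2}{\sum_{v\in V}e^{-t\|vf_0-f_0\|_P^2/2}}.$$

*For all $P$ and $Q$, the well-specified minimax risk satisfies*

$$\mathcal E(2n/B^2)\le\mathcal R_n(\mathcal F,B)\le\mathcal E\big(n/(8B^2)\big)+B^2e^{-n/6}.$$

*Proof.* Equal weights in (2) give $\mathcal E(t)$, so (5) and (10) prove the lower bound.

The Bayes risk $e_s(\pi)$ is concave in $\pi$ and invariant under $V$, so the uniform prior maximizes it. Under its balanced coupling, $J=IS$ for a random $S\in V$ independent of $I$. Use the coordinates $u_v(x)=\sqrt{tP(x)}\,v_xf_0(x)$. Coordinate $x$ of $T=u_I+u_J+\xi$ equals $2u_I(x)+\xi_x$ if $S_x=1$, and is pure noise otherwise. Thus $T$ can be simulated from the Gaussian observation at time $4t$: draw $S$ and replace the coordinates with $S_x=-1$ by fresh noise. Identity (9) gives $\mathcal G_{4t}(\mathcal F)\le\mathcal E(t)$, and (4) applies with $4t=n/(2B^2)$. □

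## 6 A LOWER BOUND UNDER BOUNDED OVERLAP

Functional (2) ranges over functions outside the dictionary. One might hope to use only the statistics of the original pairs in (1). The next result rules out any such characterization that is stable under constant-factor changes of those statistics.

**Theorem 6 (Original pairs do not determine the regret).** *Let $B=1$. For all sufficiently large $n$, there are a finite dictionary $\mathcal F$ and laws $P,Q$ such that*

$$\tfrac12\|f-f'\|_Q^2\le\mathbb E_P[w^2(f-f')^2]\le2\|f-f'\|_Q^2\qquad\text{for all }f,f'\in\mathcal F,$$

*and the following hold. With $n$ labels from $Q$, the minimax regret is at most $C/n$. With $n$ labels from $P$, it is at least $n^{-5/6}/5$.*

In this example $\log M\asymp n^{2/3}$, so the rate based on (1) is $n^{-1/3}$ for both sources. The predictors have two components. A low-dimensional component dominates every pairwise statistic, but shrinkage handles it cheaply. A much smaller component consists of orthogonal functions and lies where source labels are scarce. Equal weights on a multiple of these functions give the lower bound through (2). Appendix C contains the construction.

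## 7 CONCLUSION AND LIMITATIONS

A single ratio of quadratic forms describes the minimax regret of every bounded dictionary under every covariate shift. Its lower-bound half holds for any model and any Hilbert-valued estimand. Its converse combines a comparison of Bayes risk with entropic self-transport and a reduction to one level of the density ratio.

The results concern expected squared-loss regret with known input laws. The estimator comes from a minimax theorem, and we give no efficient algorithm for it or for evaluating (2) in general. The procedure of Anonymous (2027) remains preferable in these respects: it needs only the weights, runs in polynomial time, and has a deviation guarantee.

We have not removed the factor $\log^2n$ from Theorem 1. For dictionaries that are not star-shaped, it is a change of response scale and need not translate into a multiplicative factor in the regret. Whether the constant-factor conclusions of Corollary 4 and Proposition 5 extend to every model under every shift remains open.

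## REFERENCES

Anonymous. Robust Q-aggregation under covariate shift with pairwise overlap. Under review at ICLR, 2027.

arXiv:2612.47594. Adaptive minimax detection of heterogeneous Gaussian blocks. Preprint.

arXiv:2612.49174. Integrated minimum mean-square error and entropic optimal transport. Preprint.

V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 14:187–214, 1961.

D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis*, 161:257–269, 2002.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4):1261–1282, 2005.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

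A. Juditsky and A. Nemirovski. Aggregating estimates by convex optimization. arXiv:2107.07836, 2021.

S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *The Annals of Statistics*, 49(6):3299–3323, 2021.

G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150:663–690, 2011.

G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *The Annals of Statistics*, 42(1):211–224, 2014.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

Y. Liu, H. Zhang, Q. Chen, and C. Fang. Optimal algorithms in linear regression under covariate shift: On the importance of precondition. arXiv:2502.09047, 2025.

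C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *The Annals of Statistics*, 51(2):738–761, 2023.

A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23(2):789–824, 2017.

O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM Journal on Discrete Mathematics*, 31(2):749–757, 2017.

R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *The Annals of Mathematical Statistics*, 35(2):876–879, 1964.

A. B. Tsybakov. Optimal rates of aggregation. In *Conference on Learning Theory*, 2003.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.

J. Zou, J. Chen, A. Özgür, and J. Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.

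## A GAUSSIAN COMPARISON

### A.1 Binary responses and finite priors

Responses in $\{-B,B\}$ are least favorable. To see this, take an estimator for such responses and, for fixed inputs, extend it to the unique function that is affine in each $Y_i$ separately. Expand the extension about the conditional means:

$$\widehat g=\sum_{S\subseteq\{1,\dots,n\}}c_S\prod_{i\in S}\{Y_i-\mu(X_i)\}.$$

The coefficients $c_S\in L_2(Q)$ depend only on $\mu$ and the inputs. Conditional independence gives

$$\mathbb E\big[\|\widehat g-\mu\|_Q^2\mid X_1,\dots,X_n\big]=\|c_\varnothing-\mu\|_Q^2+\sum_{S\ne\varnothing}\|c_S\|_Q^2\prod_{i\in S}\operatorname{Var}(Y_i\mid X_i).$$

Under (3), each variance is at most $B^2-\mu(X_i)^2$, with equality for binary responses. So $\mathcal R_n(\Theta,B)$ equals the minimax regret in the binary model.

In that model the sample has the bounded density $\prod_i\{1+\mu(x_i)y_i/B^2\}$ with respect to $\lambda=(P\otimes\operatorname{Unif}\{-B,B\})^{\otimes n}$. Clipping to $[-B,B]$ cannot increase the risk. The clipped estimators form a convex, weakly compact subset of $L_2(\lambda\otimes Q)$. Each risk is convex and norm-continuous on this set, hence weakly lower semicontinuous.

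By Fan (1953), a minimum over a compact convex set and a supremum over a convex set can be interchanged when the payoff is convex and lower semicontinuous in the first variable and concave in the second. Therefore

$$\mathcal R_n(\Theta,B)=\sup_\pi\{b_n(\pi)-\mathbb Ea(\mu)\}, \tag{16}$$

where $\pi$ ranges over finitely supported priors on $\Theta$ and $b_n(\pi)$ is the Bayes risk in $L_2(Q)$ from $n$ binary observations. It remains to compare $b_n(\pi)$ with $e_s(\pi)$.

### A.2 Proof of (4)

Let $m=n/2$ and $s=m/B^2$. Draw an independent sample size $N'\sim\operatorname{Poisson}(m)$. For a function $v$ in the span of the atoms, identified with its image in $\mathbb R^d$ where appropriate, put

$$G_v=\exp\Big\{\frac{\langle v,Z_s\rangle}s-\frac{\|v\|_P^2}{2s}\Big\},\qquad\Pi_v=\prod_{i=1}^{N'}\Big(1+\frac{v(X_i)Y_i}m\Big).$$

The Gaussian and Poisson generating functions, together with $Y^2=B^2$, give under every atom $\mu$

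$$\mathbb EG_v=\mathbb E\Pi_v=e^{\langle v,\mu\rangle_P},\qquad\mathbb E[G_vG_{v'}]=\mathbb E[\Pi_v\Pi_{v'}]=e^{\langle v+v',\mu\rangle_P+\langle v,v'\rangle_P/s}.$$

For coefficients $c_j\in L_2(Q)$, the finite sums $\sum_jc_jG_{v_j}$ and $\sum_jc_j\Pi_{v_j}$ thus have the same risk.

The $G_v$ span a dense subspace of the square-integrable functions of $Z_s$. Indeed, a function orthogonal to all of them defines a signed measure whose Laplace transform is finite and zero everywhere. Approximating the Gaussian posterior mean gives $\mathbb Eb_{N'}(\pi)\le e_s(\pi)$.

The sequence $b_j(\pi)$ is nonincreasing and lies in $[0,B^2]$. Hence

$$b_n(\pi)\le e_s(\pi)+B^2\,\mathbb P(N'>n)\le e_s(\pi)+B^2(e/4)^{n/2}\le e_s(\pi)+B^2e^{-n/6}.$$

Equation (16) now gives (4).

### A.3 Proof of (5)

Let $s=2n/B^2$, and let $\widehat g$ be the binary posterior mean, which is symmetric in the observations. Choose bounded $P$-orthonormal functions $v_1,\dots,v_d$ spanning the atoms in $L_2(P)$. For $u\in\mathbb R^d$, define the $L_2(Q)$-valued polynomial

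$$\varphi(u)=\int\widehat g\,\prod_{i=1}^n\Big\{1+\frac{y_i}{B^2}\sum_{r=1}^du_rv_r(x_i)\Big\}\,d\lambda.$$

Fix an atom $\mu$ with coordinates $u$, and take expectations under it. Then $\varphi(u)=\mathbb E\widehat g$.

The scores $S_r=v_r(X)Y/\{B^2+\mu(X)Y\}$ are centered. Their Gram matrix has entries $\mathbb E_P[v_rv_{r'}/(B^2-\mu^2)]$, so it is at most $(2/B^2)\mathrm{Id}$. Write $(n)_j=n(n-1)\cdots(n-j+1)$. Differentiation and symmetry give

$$\partial_{r_1}\cdots\partial_{r_j}\varphi(u)=(n)_j\,\mathbb E\Big[\widehat g\prod_{i=1}^jS_{r_i}(X_i,Y_i)\Big].$$

Let $g_j$ be the component of the Hoeffding decomposition of $\widehat g$ indexed by $\{1,\dots,j\}$. The products of scores lie in the corresponding subspace, and their Gram matrix is at most $(2/B^2)^j\mathrm{Id}$. Bessel's inequality therefore bounds the Hilbert–Schmidt norm of the derivative:

$$\|\nabla^j\varphi(u)\|^2\le(n)_j^2\,(2/B^2)^j\,\mathbb E\|g_j\|_Q^2.$$

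Summing over $j$ and using $(n)_j\le n^j$,

$$\sum_{j=1}^n\frac{\|\nabla^j\varphi(u)\|^2}{j!\,s^j}\le\sum_{j=1}^n\binom nj\mathbb E\|g_j\|_Q^2=\mathbb E\|\widehat g-\varphi(u)\|_Q^2. \tag{17}$$

Gaussian convolution is invertible on polynomials. So there is a polynomial $\phi$, not depending on the atom, with $\mathbb E\phi(u+W_s/s)=\varphi(u)$ for all $u$. By the Hermite expansion, the variance of $\phi(Z_s/s)$ is the left side of (17). This estimator has the same bias as $\widehat g$ and no larger variance at every atom. Thus $e_s(\pi)\le b_n(\pi)$, and (16) gives (5).

## B THE CONVERSE FOR BALANCED COUPLINGS

We prove (8). Rescale so that $t=1$, and write

$$m_s=\mathbb E[U\mid Z_s],\qquad q(s)=\mathbb E\|m_s\|^2,\qquad\sigma=\mathbb E\langle u_I,u_J\rangle.$$

The function $q$ is nondecreasing, and the goal is $\sigma\le q(11)$. Throughout, $\xi$ and $\xi'$ are independent standard Gaussian vectors, independent of $U$.

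Guo et al. (2005) show that the derivative in $s$ of the mutual information between $U$ and $\sqrt sU+\xi$ is half the Bayes risk for estimating $U$. Equivalently,

$$D(s):=\operatorname{KL}\big(\operatorname{Law}(\sqrt sU+\xi)\,\big\|\,\operatorname{Law}(\xi)\big)=\frac12\int_0^sq(r)\,dr. \tag{18}$$

For $\tau>0$, define

$$S(\tau)=\max_{\nu'}\big\{\tau\,\mathbb E_{\nu'}\langle u_I,u_J\rangle-\operatorname{KL}(\nu'\,\|\,\pi\otimes\pi)\big\},$$

where $\nu'$ ranges over couplings of $\pi$ with itself. Write a balanced coupling at level $\tau$ as $\nu_{ij}=\pi_i\pi_jc_ic_je^{\tau\langle u_i,u_j\rangle}$. The objective at $\nu'$ equals $-2\sum_i\pi_i\log c_i-\operatorname{KL}(\nu'\,\|\,\nu)$. Hence $\nu$ is the maximizer, and

$$S(\tau)=-2\sum_i\pi_i\log c_i,\qquad S(\tau)\ge S(1)+(\tau-1)\sigma. \tag{19}$$

The inequality comes from using the level-one coupling as a competitor at level $\tau$. We now bound $S(\tau)$ from above and $S(1)$ from below.

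### B.1 An upper bound from subharmonicity

With the constants $c_i$ at level $\tau$, define the entire function

$$\Phi(z)=\sum_j\pi_jc_j\exp\{\sqrt\tau\,z^\top u_j\},\qquad z\in\mathbb C^d.$$

The marginal constraints give $\Phi(\sqrt\tau u_i)=1/c_i$. Let $\zeta=(\xi+\mathrm i\xi')/\sqrt2$. For real vectors $x,x'$, we have $\mathbb E\exp\{\zeta^\top x+\bar\zeta^\top x'\}=e^{\langle x,x'\rangle}$. Therefore $\mathbb E|\Phi(\zeta)|^2=\sum_{i,j}\nu_{ij}=1$.

For fixed $\zeta$, the function $z\mapsto\log|\Phi(\sqrt\tau u_i+z\zeta)|$ is subharmonic on $\mathbb C$. Average it over the unit circle and then over $\zeta$, whose law is invariant under multiplication by unit complex numbers. The positive part is integrable, so

$$\mathbb E\log|\Phi(\sqrt\tau u_i+\zeta)|^2\ge-2\log c_i.$$

Now average over $i$. Since $\mathbb E|\Phi(\zeta)|^2=1$, the Gibbs variational inequality gives

$$S(\tau)\le\mathbb E\log|\Phi(\sqrt\tau U+\zeta)|^2\le\operatorname{KL}\big(\operatorname{Law}(\sqrt\tau U+\zeta)\,\big\|\,\operatorname{Law}(\zeta)\big)=D(2\tau). \tag{20}$$

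The last equality holds because the real part has noise variance $1/2$ and the imaginary part carries no signal.

### B.2 A lower bound from a change of variables

Now use the constants $c_i$ at level one. The function $\chi(y)=\sum_i\pi_ic_ie^{\langle y,u_i\rangle-\|u_i\|^2/2}$ satisfies $\mathbb E\chi(\xi)^2=1$. For any positive $\psi$ with $\mathbb E\psi(\xi)^2=1$, Jensen and Cauchy–Schwarz give

$$\sum_i\pi_i\log\{c_i\,\mathbb E\psi(u_i+\xi)\}\le\log\mathbb E[\chi(\xi)\psi(\xi)]\le0.$$

By (19),

$$S(1)\ge2\sum_i\pi_i\log\mathbb E\psi(u_i+\xi). \tag{21}$$

Choose $\psi(y)^2=\sum_i\pi_ie^{2\langle y,u_i\rangle-2\|u_i\|^2}$, the likelihood ratio of $2U+\xi$ with respect to $\xi$. Realize the observations as

$$Z_4=4U+2\xi,\qquad Z_{10}=Z_4+6U+\sqrt6\,\xi'.$$

Then $\log\psi$ is convex, $\nabla\log\psi(2U+\xi)=m_4$, and $2\,\mathbb E\log\psi(2U+\xi)=D(4)$.

Let $\Sigma=\operatorname{Cov}(U\mid Z_{10})$, which is the Jacobian of $m_{10}$ as a function of $Z_{10}$. For fixed $(U,\xi')$, the map $\xi\mapsto\xi+m_{10}$ has Jacobian $\mathrm{Id}+2\Sigma$. It is the gradient of a smooth strongly convex function, and hence a diffeomorphism of $\mathbb R^d$. Changing variables gives

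$$\mathbb E_\xi\psi(U+\xi)=\mathbb E_\xi\Big[\psi(U+\xi+m_{10})\,e^{-\langle\xi,m_{10}\rangle-\|m_{10}\|^2/2}\det(\mathrm{Id}+2\Sigma)\Big].$$

Take logarithms, apply Jensen, and average over $(U,\xi')$. Gaussian integration by parts gives $\mathbb E\langle\xi,m_{10}\rangle=2\,\mathbb E\operatorname{tr}\Sigma$. With (21), we obtain

$$S(1)\ge2\,\mathbb E\log\psi(U+\xi+m_{10})-q(10)-2\,\mathbb E\big[2\operatorname{tr}\Sigma-\log\det(\mathrm{Id}+2\Sigma)\big]. \tag{22}$$

For the first term, convexity gives

$$\log\psi(U+\xi+m_{10})\ge\log\psi(2U+\xi)+\langle m_4,m_{10}-U\rangle.$$

The inner product has mean zero because $m_{10}=\mathbb E[U\mid Z_4,Z_{10}]$. So the first term of (22) is at least $D(4)$.

For the last term, apply $2x-\log(1+2x)\le2x^2/(1+x)$, valid for $x\ge0$, to the eigenvalues of $\Sigma$. The bracket in (22) is then at most $2\operatorname{tr}\{\Sigma^2(\mathrm{Id}+\Sigma)^{-1}\}$. Given $Z_{10}$, the increment $Z_{11}-Z_{10}$ is $U$ plus independent standard noise. The best affine estimator based on it lowers the conditional squared error by $\operatorname{tr}\{\Sigma^2(\mathrm{Id}+\Sigma)^{-1}\}$, and the posterior mean does at least as well. Hence

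$$\mathbb E\operatorname{tr}\{\Sigma^2(\mathrm{Id}+\Sigma)^{-1}\}\le q(11)-q(10).$$

Substituting both bounds into (22) yields

$$S(1)\ge D(4)+3q(10)-4q(11). \tag{23}$$

### B.3 Combining the bounds

Identity (18) and monotonicity of $q$ give $D(11)-D(4)\le3q(10)+\frac12q(11)$. Take $\tau=11/2$ in (19) and (20), and use (23):

$$\tfrac92\,\sigma\le S(11/2)-S(1)\le D(11)-D(4)-3q(10)+4q(11)\le\tfrac92\,q(11).$$

This proves (8) and Theorem 2(b). □

## C PROOF OF THEOREM 6

**Construction.** Put $x=n^{-1/3}$ and $d=\lceil8nx\rceil$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives a set $V\subseteq\{-1,1\}^d$ of size $M\ge2^{d/8}$ with pairwise Hamming distances at least $d/8$.

The input space is the disjoint union of $\mathcal X_1=\{1,\dots,d\}$ and $\mathcal X_2=\{-1,1\}^V$. Both laws are uniform on each part, with $Q(\mathcal X_2)=1/2$ and $P(\mathcal X_2)=x/2$. Let $\chi_v(\omega)=\omega_v$ on $\mathcal X_2$ and $\chi_v=0$ on $\mathcal X_1$. With $r=x^2$ and $\eta=x^{5/2}/2$, define for $v\in V$

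$$f_v(j)=rv_j\quad\text{on }\mathcal X_1,\qquad f_v=\eta\chi_v\quad\text{on }\mathcal X_2.$$

The density ratio lies in $[1/2,1]$ on $\mathcal X_1$ and equals $1/x$ on $\mathcal X_2$. For $g=f_v-f_{v'}$ with $v\ne v'$, we have $\|g\|_Q^2\ge r^2/4$ and $\|g\mathbf 1_{\mathcal X_2}\|_Q^2=\eta^2$. Since $\eta^2/x=r^2/4$,

$$\tfrac12\|g\|_Q^2\le\mathbb E_P[w^2g^2]\le\|g\|_Q^2+\eta^2/x\le2\|g\|_Q^2.$$

**Labels from $P$.** In (2), take $t=2n$ and equal weights on the functions $\mu_v=\chi_v/2$. Distinct pairs have kernel value $e^{-nx/4}$ and $\frac12\|\mu_v-\mu_{v'}\|_Q^2=1/8$. The normalized mass of the diagonal is

$$p_0=\frac1{1+(M-1)e^{-nx/4}}\le\frac{e^{nx/4}}M\le e^{-0.4\,n^{2/3}}.$$

Also $a(\mu_v)\le r^2/2+(1/2-\eta)^2/2$. The lower bound of Theorem 1 gives

$$\mathcal R_n(1)\ge\frac\eta2-\frac{\eta^2}2-\frac{r^2}2-\frac{p_0}8=\frac{n^{-5/6}}4-O(n^{-4/3}),$$

which is at least $n^{-5/6}/5$ for large $n$.

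**Labels from $Q$.** By Appendix A.1, we may assume $Y\in\{-1,1\}$. It suffices to compete on the two parts separately, since $a(\mu)$ is at least the sum of the two separate minima.

On $\mathcal X_1$, the statistic $\widehat\mu_j=(2d/n)\sum_iY_i\mathbf 1\{X_i=j\}$ is unbiased for $\mu(j)$ and has variance at most $2d/n\le18x$. Predict $x\widehat\mu_j$. Then

$$\mathbb E\{x\widehat\mu_j-\mu(j)\}^2-\{|\mu(j)|-r\}^2\le-x\mu(j)^2+2r|\mu(j)|+18x^3\le\frac{r^2}x+18x^3=\frac{19}n.$$

On $\mathcal X_2$, let $c_v=\mathbb E[Y\chi_v(X)]$ and let $\widehat c_v$ be its sample mean. Predict $\eta\chi_{\widehat v}$, where $\widehat v$ maximizes $\widehat c_v$. The regret on this part is $2\eta(\max_vc_v-c_{\widehat v})$. By Hoeffding's lemma and $M\le2^d$, its expectation is at most

$$4\eta\,\mathbb E\max_v|\widehat c_v-c_v|\le4\eta\sqrt{\frac{2\log(2M)}n}\le Cx^3=\frac Cn.$$

Adding the two parts completes the proof. □
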